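\documentclass[10pt,leqno]{amsart}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sol}{\mathcal{S}_\gamma}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Meas}{\mathfrak{M}_+}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\marg}{\mu_2^{\mathrm{d}}}
\newcommand{\up}[1]{\lceil #1\rceil}

\begin{document}

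\title[Weak Limits of Regularized Transport Plans]{Weak Limits of Quadratically Regularized Transport Plans: Density and Sharp Regularity Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution of the Kantorovich problem with a quadratic penalty on the Lebesgue density of the plan does not depend weakly continuously on the marginals. We ask which plans occur as weak limits of solutions when the cost and the regularization parameter are fixed. In the space of measures, every plan does. In Lebesgue spaces, we characterize the limits and find thresholds in terms of H\"older regularity. If the cost is smooth and $d_*$ is the smaller of the two dimensions, then every positive $C^s$ density is a weak $L^1$ limit for $s>d_*$, whereas a generic one is not for $s<d_*$. For weak limits in some $L^r$ with $r>1$, the threshold is $2d_*$. As an application, we show that for generic data the regularized bilevel Kantorovich problem loses its lower-level optimality constraint when the smoothing of the marginals tends to zero.
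\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the quadratically regularized Kantorovich problem
\begin{equation}\tag{KP$_\gamma$}\label{eq:KP}
\left\{\quad
\begin{aligned}
\min\quad &\int_\Omega c\,\pi\dd\lambda+\tfrac{\gamma}{2}\|\pi\|_{L^2(\Omega)}^2\\
\text{s.t.}\quad &\pi\in L^2(\Omega),\quad \pi\ge0,\quad
\int_{\Omega_2}\pi\dd\lambda_2=\mu_1,\quad \int_{\Omega_1}\pi\dd\lambda_1=\mu_2,
\end{aligned}\right.
\end{equation}
in the form analyzed in \cite{LMM21}. Here $\Omega=\Omega_1\times\Omega_2\subset\R^{d_1}\times\R^{d_2}$ carries the Lebesgue measure $\lambda=\lambda_1\otimes\lambda_2$, and we write $\Sol(c,\mu_1,\mu_2)$ for the solution. Hillbrecht and Meyer \cite{HM22} use \eqref{eq:KP} as the lower level of a bilevel problem in which a marginal is optimized. The direct method then calls for weak continuity of $\Sol$. They show that this property fails for a quadratic cost on the unit square \cite[Example~4.2]{HM22}, and they restore compactness by mollifying the marginals. Their example does not tell how large the defect is. We therefore ask: \emph{for fixed $c$ and $\gamma$, which plans are weak limits of solutions of \eqref{eq:KP}?}

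One might expect such a limit to be almost optimal for its marginals, at least if $\gamma$ is small. This is not so. For every continuous cost and every $\gamma>0$, \emph{every} coupling of two probability measures, including the most expensive one, is a weak-$*$ limit of solutions (Theorem~\ref{thm:dense}).

For weak convergence in $L^r(\Omega)$, $1\le r\le 2$, the answer is finer. We characterize the limits as averages of the optimality system over independent random dual variables (Theorem~\ref{thm:char}). This restricts the set on which a limit can vanish. For strictly positive densities, the decisive property is their regularity. Let $d_*=\min\{d_1,d_2\}$ and let $c$ be smooth. Then every positive density of class $C^s$ is a weak $L^1$ limit if $s>d_*$, and a generic one is not if $s<d_*$. If we ask for weak convergence in $L^r$ for some $r>1$, the same holds with $2d_*$ in place of $d_*$ (Corollary~\ref{cor:sharp}). For a prescribed $r>1$, we show that the threshold lies between $2d_*$ and $2d_*+(r-1)(d_*-1)$. Thus it equals $2$ for weak $L^2$ limits in the setting of \cite[Example~4.2]{HM22}. For prescribed $r>1$ and $d_*\ge2$, we determine it only for the zero cost.

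These results contrast with the known stability theory. Optimality is preserved under weak limits for the Kantorovich problem \cite[Theorem~5.20]{Vil09} and for its entropic regularization \cite{EN22,GNB21}. Stability in Wasserstein distances also holds for the quadratic penalty if the density is taken with respect to $\mu_1\otimes\mu_2$, see \cite{BEZ22} and the local Lipschitz estimates in \cite{GN26}. That reference measure moves with the marginals, which is the reason why it is avoided in \cite{HM22}. For a fixed reference measure, the literature provides dual solutions \cite{LMM21,Nut24}, H\"older continuity in the norm of $L^2$ \cite[Proposition~4.6]{HM22}, and convergence for $\gamma\searrow0$ when the marginals are smoothed on a scale $\delta$ that is suitably coupled to $\gamma$ \cite{HMM22,LM21}. To our knowledge, the example cited above is the only earlier information on the weak limits for fixed $\gamma$. Our density theorem also has a consequence for the bilevel problem of \cite{HM22}, although its second marginal is given. For a generic second marginal, all couplings are accumulation points of feasible plans as $\delta\searrow0$ (Theorem~\ref{thm:bilevel}).

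Several of our tools are borrowed. The description of weak limits by Young measures is classical \cite{Tar79}. The density theorem rests on the familiar fact that a diagonal scaling makes a triangular matrix almost diagonal. In the exact representation, we encode small cubes by points of the real line, an idea from Kolmogorov's superposition theorem \cite{Kol57}. The obstruction for rough densities is a counting argument in the tradition of Vitushkin \cite{Vit54} and Warren \cite{War68}, with signs counted in two stages as for piecewise polynomial networks \cite{BMM98}.

After fixing the notation, we gather the facts on \eqref{eq:KP}, Young measures, and sign patterns that we need in Section~\ref{sec:prelim}. Section~\ref{sec:char} characterizes the weak limits, and Section~\ref{sec:dense} proves the density theorem. The core of the paper is Section~\ref{sec:threshold}, which establishes the thresholds. Section~\ref{sec:bilevel} returns to the bilevel problem.

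\subsection{Notation and Standing Assumptions}

\subsubsection*{Domains}
As in \cite{HM22}, the sets $\Omega_i\subset\R^{d_i}$ are compact and connected with non-empty interior, and $\Omega$ is the closure of its interior and has a Lipschitz boundary. Points of $\Omega$ are written $(x,y)$, and $|A|$ is the Lebesgue measure of $A$. We put $(\alpha\oplus\beta)(x,y)=\alpha(x)+\beta(y)$, $(\alpha\otimes\beta)(x,y)=\alpha(x)\beta(y)$, and $t_\pm=\max\{\pm t,0\}$.

For $s>0$ and $k=\up{s}-1$, the space $C^s(\Omega)$ consists of the restrictions of functions on $\R^{d_1+d_2}$ with bounded derivatives up to order $k$, those of order $k$ being H\"older continuous with exponent $s-k$. With the quotient norm, it is a Banach space in which multiplication is continuous. A property is \emph{generic} if it holds outside a meager set.

\subsubsection*{Cost Function}
Throughout, $c\in C(\Omega)$ and $\gamma>0$ are arbitrary but fixed.

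\subsubsection*{Plans and Their Limits}
For a compact set $X$, the non-negative measures $\Meas(X)$ and the probability measures $\Prob(X)$ carry the weak-$*$ topology, which is separable and metrizable on these sets. By $\Pi(\mu_1,\mu_2)$ we denote the non-negative couplings of $\mu_1$ and $\mu_2$. Densities are identified with measures. For $r\in[1,2]$, we set
\begin{align*}
\RR&\coloneqq\{\pi\colon \pi\text{ solves \eqref{eq:KP} for some }\mu_1\in L^2(\Omega_1),\ \mu_2\in L^2(\Omega_2)\},\\
\WW_r&\coloneqq\{\pi\colon \pi_n\weak\pi\text{ in }L^r(\Omega)\text{ for some sequence }\{\pi_n\}\subset\RR\}.
\end{align*}
The sets $\WW_r$ decrease as $r$ grows. Whenever plans converge weakly or weakly-$*$, their marginals converge in the same sense to the marginals of the limit.

\subsubsection*{Kernels}
For a finite non-negative Borel measure $\nu$ on $\R$, let
\[
M_r(\nu)\coloneqq\int_\R(1+a_+)^r\dd\nu(a).
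\]
The Dirac measure at $a$ is $\delta_a$. A \emph{kernel} on $\Omega_i$ is a measurable family $\nu=(\nu_x)_{x\in\Omega_i}$ of such measures with $\|\nu\|\coloneqq\sup_x\nu_x(\R)<\infty$. It is \emph{of order $r$} if $x\mapsto M_r(\nu_x)$ is integrable. For kernels $\nu$ on $\Omega_1$ and $\sigma$ on $\Omega_2$ and for $\tilde c\in C(\Omega)$, we define
\[
[\nu,\sigma]_{\tilde c}(x,y)\coloneqq\int_\R\int_\R\big(a+b-\tilde c(x,y)\big)_+\dd\nu_x(a)\dd\sigma_y(b).
\]

\section{Preliminaries}\label{sec:prelim}

Given $\alpha\in L^2(\Omega_1)$ and $\beta\in L^2(\Omega_2)$, we abbreviate $\pi_{\alpha,\beta}\coloneqq\gamma^{-1}(\alpha\oplus\beta-c)_+$.

\begin{lemma}[{\cite[Lemma~2.1, Theorem~2.11]{LMM21}}]\label{lem:LMM}
If $\mu_i\in L^2(\Omega_i)$, $i=1,2$, are non-negative and have the same mass, then \eqref{eq:KP} has a unique solution. If both marginals are bounded below by a positive constant, this solution has the form $\pi_{\alpha,\beta}$.
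\end{lemma}

A feasible plan vanishes outside the product of any two sets that carry its marginals. Hence the solution is unchanged if the domains are enlarged and all data are extended by zero.

\begin{lemma}\label{lem:basic}\

\emph{(i)} Every function $\pi_{\alpha,\beta}$ belongs to $\RR$.

\emph{(ii)} Let $\Omega'\supset\Omega$ be a product of two closed balls, let $\pi\in\RR$, and suppose that $0\le\rho_n\to\pi$ in $L^2(\Omega')$. Then the solutions $\pi_n$ of \eqref{eq:KP} on $\Omega'$ with the marginals of $\rho_n$ converge to $\pi$ in $L^2(\Omega')$.

\emph{(iii)} The functions $\pi_{\alpha,\beta}$ are dense in $\RR$ in the norm of $L^2(\Omega)$.
\end{lemma}

\begin{proof}
Ad (i): If $\rho\ge0$ has the marginals of $\pi=\pi_{\alpha,\beta}$, then
\[
\int_\Omega(c+\gamma\pi)(\rho-\pi)\dd\lambda=\int_\Omega(c+\gamma\pi-\alpha\oplus\beta)(\rho-\pi)\dd\lambda
=\int_\Omega(\alpha\oplus\beta-c)_-\,\rho\dd\lambda\ge0.
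\]
By convexity, $\pi$ is optimal.

Ad (ii): Up to a constant, the objective is $\frac\gamma2\|\cdot+\,c/\gamma\|_{L^2}^2$. Therefore
\[
\limsup_{n\to\infty}\|\pi_n+c/\gamma\|_{L^2}\le\lim_{n\to\infty}\|\rho_n+c/\gamma\|_{L^2}=\|\pi+c/\gamma\|_{L^2}.
\]
Every weak accumulation point of $\{\pi_n\}$ is non-negative and has the marginals of $\pi$, so it equals $\pi$ by uniqueness. Thus $\pi_n\weak\pi$, and the above inequality makes the convergence strong.

Ad (iii): Apply (ii) and Lemma~\ref{lem:LMM} with $\rho_n=\pi+n^{-1}\mathbf 1_\Omega$.
\end{proof}

Let $\overline\R=[-\infty,\infty]$. We say that measurable functions $\alpha_n\colon\Omega_i\to\overline\R$ \emph{generate} a measurable family $(\nu_x)$ of probability measures on $\overline\R$ if the pushforwards $(\mathrm{id},\alpha_n)_\#\lambda_i$ converge weakly-$*$ on $\Omega_i\times\overline\R$ to $\mathrm d\nu_x\dd\lambda_i(x)$. Since $\overline\R$ is homeomorphic to a compact interval, the basic theorem on Young measures takes the following form.

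\begin{lemma}[\cite{Tar79}]\label{lem:young}
Every sequence of measurable functions $\Omega_i\to\overline\R$ has a subsequence that generates such a family, and every such family is generated by some sequence.
\end{lemma}

Products of weakly-$*$ convergent measures on compact spaces converge weakly-$*$. Hence, if $\{\alpha_n\}$ generates $\nu$ on $\Omega_1$ and $\{\beta_n\}$ generates $\sigma$ on $\Omega_2$, then
\begin{equation}\label{eq:product}
f\big(x,y,\alpha_n(x),\beta_n(y)\big)\weak^*\iint f(x,y,a,b)\dd\nu_x(a)\dd\sigma_y(b)\quad\text{in }L^\infty(\Omega)
\end{equation}
for all $f\in C(\Omega\times\overline\R\times\overline\R)$.

\begin{lemma}[{\cite[Theorem~3]{War68}}]\label{lem:warren}
Let $f_1,\dots,f_m$ be real polynomials of degree at most $q\ge1$ in $P\le m$ variables. Then $(\operatorname{sgn}f_i(z))_{i=1}^m$, $z\in\R^P$, takes at most $(4eqm/P)^P$ values in $\{-1,1\}^m$.
\end{lemma}

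We will use the following consequence, which holds for all $m,P\ge1$:
\begin{equation}\label{eq:warren}
\#\big\{(\mathbf 1_{f_i(z)>0})_{i=1}^m\colon z\in\R^P\big\}\le(4eqm)^P.
\end{equation}
For $m<P$ this is trivial. Otherwise, select one point $z$ for each value and subtract from the $f_i$ a positive constant smaller than all their positive values at these points.

\section{Characterization of Weak Limits}\label{sec:char}

In view of \eqref{eq:product}, oscillations of the two dual variables are independent of each other. The point to be settled is their compactness, since the marginals need not stay away from zero. Only the positive parts can be controlled, and mass that escapes to $-\infty$ leads to kernels of mass less than one.

\begin{theorem}\label{thm:char}
Let $r\in[1,2]$. A function $\pi$ belongs to $\WW_r$ if and only if there are kernels $\nu$ and $\sigma$ of order $r$ with $\|\nu\|,\|\sigma\|\le1$ and
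\begin{equation}\label{eq:rep}
\gamma\,\pi=[\nu,\sigma]_c\quad\text{a.e.\ in }\Omega.
\end{equation}
\end{theorem}

\begin{proof}
For integers $m\ge\|c\|_\infty$, let $T_ma\coloneqq\max\{-2m,\min\{a,m\}\}$ and
\[
f_m(x,y,a,b)\coloneqq\big(T_ma+T_mb-c(x,y)\big)_+.
\]
This function is continuous on $\Omega\times\overline\R\times\overline\R$ and vanishes if $\min\{a,b\}\le-2m$. So the lower truncation has no effect, and for real $a,b$ we have
\begin{equation}\label{eq:trunc}
0\le\big(a+b-c(x,y)\big)_+-f_m(x,y,a,b)\le(a-m)_++(b-m)_+.
\end{equation}
We regard kernels of mass at most one as families of probability measures by placing the missing mass at $-\infty$. If they are of order one, \eqref{eq:trunc} gives
\begin{equation}\label{eq:trunclimit}
\iint f_m(x,y,a,b)\dd\nu_x(a)\dd\sigma_y(b)\to[\nu,\sigma]_c\quad\text{in }L^1(\Omega)\text{ as }m\to\infty.
\end{equation}

Suppose first that \eqref{eq:rep} holds. Choose a continuous non-decreasing function $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$ and $\Theta(t)/t\to\infty$ such that
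\[
\int_{\Omega_1}\int_\R\Theta(a_+)\dd\nu_x\dd\lambda_1+\int_{\Omega_2}\int_\R\Theta(b_+)\dd\sigma_y\dd\lambda_2<\infty.
\]
For $r>1$ we take $\Theta(t)=t^r$, and for $r=1$ we use the theorem of de la Vall\'ee Poussin. Let $\{\alpha_n\}$ and $\{\beta_n\}$ generate $\nu$ and $\sigma$. By \eqref{eq:product}, \eqref{eq:trunclimit}, and a diagonal argument, there are indices $n(m)$ such that $\tilde\alpha_m=T_m\alpha_{n(m)}$ and $\tilde\beta_m=T_m\beta_{n(m)}$ satisfy $\pi_{\tilde\alpha_m,\tilde\beta_m}\weak^*\pi$ in $\Meas(\Omega)$, while the integrals of $\Theta((\tilde\alpha_m)_+)$ and $\Theta((\tilde\beta_m)_+)$ stay bounded. Because of
\[
0\le\gamma\,\pi_{\tilde\alpha_m,\tilde\beta_m}\le(\tilde\alpha_m)_+\oplus(\tilde\beta_m)_++\|c\|_\infty,
\]
these plans are equi-integrable and bounded in $L^r(\Omega)$. Hence they converge weakly in $L^r(\Omega)$, and they belong to $\RR$ by Lemma~\ref{lem:basic}(i).

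Conversely, let $\pi_n\in\RR$ converge weakly to $\pi$ in $L^r(\Omega)$. If $\pi=0$, the zero kernels will do, so let $\pi\ne0$. By Lemma~\ref{lem:basic}(iii), we may assume that $\pi_n=\pi_{\alpha_n,\beta_n}$. The $\pi_n$ are equi-integrable and their masses have a positive limit. Thus there is $\kappa>0$ with $|\{\pi_n>0\}|\ge2\kappa|\Omega|$ for large $n$. After adding a constant to $\alpha_n$ and subtracting it from $\beta_n$, we have
\[
|\{\alpha_n>0\}|\le\kappa|\Omega_1|\le|\{\alpha_n\ge0\}|.
\]
Wherever $\pi_n>0$, either $\alpha_n>0$ or $\beta_n>-\|c\|_\infty$. Consequently $|\{\beta_n>-\|c\|_\infty\}|\ge\kappa|\Omega_2|$, and the marginals $\mu_i^n$ of $\pi_n$ satisfy
\[
\gamma\mu_1^n\ge\kappa|\Omega_2|\,(\alpha_n-2\|c\|_\infty)_+,\qquad
\gamma\mu_2^n\ge\kappa|\Omega_1|\,(\beta_n-\|c\|_\infty)_+.
\]
The marginals converge weakly in $L^r$, so $(\alpha_n)_+$ and $(\beta_n)_+$ are equi-integrable and bounded in $L^r$. Along a subsequence, $\{\alpha_n\}$ and $\{\beta_n\}$ generate families $\nu$ and $\sigma$. Testing with $\min\{a_+,m\}^r$ and letting $m\to\infty$ shows that these do not charge $+\infty$ almost everywhere and that their restrictions to $\R$ are kernels of order $r$. By \eqref{eq:trunc} and equi-integrability,
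\[
\sup_n\|\gamma\pi_n-f_m(\cdot,\cdot,\alpha_n,\beta_n)\|_{L^1(\Omega)}\to0\quad\text{as }m\to\infty.
\]
Now \eqref{eq:product} and \eqref{eq:trunclimit} yield \eqref{eq:rep}.
\end{proof}

The representation shows that the cost still constrains the sparsity pattern of a weak limit.

\begin{example}\label{ex:sparse}
Let \eqref{eq:rep} hold, and set $\hat\alpha(x)=\sup\operatorname{supp}\nu_x$ and $\hat\beta(y)=\sup\operatorname{supp}\sigma_y$, with values in $\overline\R$. Up to a null set, $\{\pi>0\}=\{\hat\alpha\oplus\hat\beta>c\}$, where a sum is $-\infty$ if one of its terms is. Consider points for which $\pi$ is positive at $(x,y)$ and $(x',y')$ and zero at $(x,y')$ and $(x',y)$. For almost all such quadruples, the four values of $\hat\alpha$ and $\hat\beta$ must be finite, and adding the four inequalities gives
\[
c(x,y)+c(x',y')<c(x,y')+c(x',y).
\]
Let $\phi,\phi'\ge0$ be smooth non-zero functions on $\Omega_1$ with disjoint supports, and let $\psi,\psi'$ be such functions on $\Omega_2$. It follows that $\phi\otimes\psi+\phi'\otimes\psi'$ and $\phi\otimes\psi'+\phi'\otimes\psi$ cannot both belong to $\WW_1$.
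\end{example}

\section{Weak Density of the Regularized Plans}\label{sec:dense}

Dual variables that take very large values on very small sets hardly notice the cost. In terms of kernels, this reads as follows.

\begin{lemma}\label{lem:dilate}
Let $\theta>0$, and let $\nu,\sigma$ be kernels of order $r$ with $\|\nu\|,\|\sigma\|\le\theta^{-1/2}$. Then $\gamma^{-1}[\nu,\sigma]_{\theta c}\in\WW_r$.
\end{lemma}

\begin{proof}
Push both kernels forward by $a\mapsto a/\theta$ and multiply them by $\theta^{1/2}$. The resulting kernels $\nu',\sigma'$ are of order $r$, have mass at most one, and satisfy $[\nu',\sigma']_c=[\nu,\sigma]_{\theta c}$. Thus Theorem~\ref{thm:char} applies.
\end{proof}

For non-negative $\phi_i\in C(\Omega_1)$ and $\psi_i\in C(\Omega_2)$, $i=1,\dots,n$, and $\varepsilon\in(0,1)$, we define
\begin{equation}\label{eq:base}
\nu^\varepsilon_x\coloneqq\sum_{i=1}^n\varepsilon^{-i}\phi_i(x)\,\delta_{-2i},\qquad
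\sigma^\varepsilon_y\coloneqq\sum_{j=1}^n\varepsilon^{j}\psi_j(y)\,\delta_{2j+1}.
\end{equation}
The number $2(j-i)+1$ is at least $1$ for $i\le j$ and at most $-1$ otherwise. For $\theta\|c\|_\infty\le1$, we therefore obtain
\begin{equation}\label{eq:triangular}
[\nu^\varepsilon,\sigma^\varepsilon]_{\theta c}=\sum_{i\le j}\varepsilon^{j-i}\big(2(j-i)+1-\theta c\big)\,\phi_i\otimes\psi_j
\;\longrightarrow\;\sum_{i=1}^n\phi_i\otimes\psi_i
\end{equation}
as $(\varepsilon,\theta)\to(0,0)$. The convergence is uniform. It holds in $C^s(\Omega)$ if $c\in C^s(\Omega)$ and the factors are smooth.

\begin{theorem}\label{thm:dense}\

\emph{(i)} Every non-negative function in $C(\Omega)$ is a uniform limit of elements of $\WW_2$. In particular, the closure of $\RR$ in the weak topology of $L^2(\Omega)$ is the whole cone of non-negative functions.

\emph{(ii)} Let $\mu_i\in\Prob(\Omega_i)$, $i=1,2$, and let $\pi\in\Pi(\mu_1,\mu_2)$ be arbitrary. Then there are probability densities $\mu_i^n\in L^2(\Omega_i)$ with
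\[
\mu_1^n\weak^*\mu_1,\qquad\mu_2^n\weak^*\mu_2,\qquad\Sol(c,\mu_1^n,\mu_2^n)\weak^*\pi.
\]
\end{theorem}

\begin{proof}
Ad (i): By a partition of unity on $\Omega_1$, it suffices to approximate the sums on the right of \eqref{eq:triangular}. We first fix a small $\varepsilon$. The kernels \eqref{eq:base} do not depend on $\theta$, so Lemma~\ref{lem:dilate} applies for all sufficiently small $\theta$. Hence $\gamma^{-1}\sum_i\phi_i\otimes\psi_i$ is a uniform limit of elements of $\WW_2$, and the factor $\gamma^{-1}$ can be absorbed into the $\phi_i$.

Ad (ii): Continuous probability densities are dense in $\Prob(\Omega)$, since $\Omega$ is the closure of its interior. By (i), Lemma~\ref{lem:basic}(iii), and metrizability, there is a sequence $\pi_{\alpha_n,\beta_n}\weak^*\pi$. Its masses tend to one. The functions $\pi_{\alpha_n+t,\beta_n}$ are pointwise non-decreasing in $t\in\R$, and their mass varies continuously from $0$ to $\infty$. Choose $t_n$ such that the mass is one. By monotonicity,
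\[
\|\pi_{\alpha_n+t_n,\beta_n}-\pi_{\alpha_n,\beta_n}\|_{L^1(\Omega)}=\big|1-\|\pi_{\alpha_n,\beta_n}\|_{L^1(\Omega)}\big|\to0.
\]
The marginals of $\pi_{\alpha_n+t_n,\beta_n}$ thus have the required properties.
\end{proof}

\begin{remark}
In \cite[Example~4.2]{HM22}, the marginals are bounded and bounded away from zero along the sequence. The weak limits of such sequences already suffice for (i). To see this, decrease $\theta$ until the rescaled kernels in the above proof have mass at most $\frac12$. For large $L$, add $L^{-2}\delta_L$ to both and place the remaining mass at $L_0\coloneqq1+\|c\|_\infty-L$. This changes the bracket by $O(1/L)$. By truncation, generating sequences $\alpha_n,\beta_n$ can be taken with values in $[L_0,L]$, and for large $n$ they exceed $L-\frac12$ on sets whose measure is bounded below. The marginals of $\pi_{\alpha_n,\beta_n}$ then lie between two positive constants independent of $n$.
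\end{remark}

\section{Regularity Thresholds for Weak Limits}\label{sec:threshold}

The bounds on the sequences in Theorem~\ref{thm:dense}(i) deteriorate as the accuracy increases, so a given density need not itself lie in $\WW_r$. We now ask when it does. Because of Example~\ref{ex:sparse}, smoothness alone is not enough, and we consider strictly positive densities. Throughout this section, $r\in[1,2]$ and
\[
\underline s_r\coloneqq\up r\,d_*,\qquad\overline s_r\coloneqq\up r\,d_*+(r-1)(d_*-1).
\]

\subsection{Exact Representation of Smooth Densities}

We remove the error in \eqref{eq:triangular} by a second pair of kernels. As kernels are non-negative, a signed correction can only be produced on top of a larger background. The next lemma arranges for this background to be known in advance. It also fixes two moments, which keeps the interaction with \eqref{eq:base} smooth.

\begin{lemma}\label{lem:corrector}
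Let $d_1=d_*$ and $s>\overline s_r$. There exist a kernel $\nu$ on $\Omega_1$ of order $r$, a polynomial $q$ of degree at most two, and a constant $K>0$ with the following properties.

\emph{(i)} Each $\nu_x$ is concentrated on $[0,\infty)$, and $\nu_x(\R)$ and $\int a\dd\nu_x(a)$ do not depend on $x$.

\emph{(ii)} Whenever $\|h\|_{C^s(\Omega)}\le1$ and $\|\tilde c\|_{C^s(\Omega)}\le1/K$, there is a kernel $\sigma$ on $\Omega_2$, concentrated on $(-\infty,0]$, with $\|\sigma\|\le K$ and
\[
[\nu,\sigma]_{\tilde c}=q(\tilde c)+h\quad\text{in }\Omega.
\]

If \emph{(ii)} is only required for $\tilde c=0$, then $s>\underline s_r$ suffices.
\end{lemma}

\begin{proof}
Write $d=d_1$ and fix a half-open cube of side length $\ell$ that contains $\Omega_1$. We extend $h$ and $\tilde c$ to the whole space, at most doubling their norms. We take $K$ so large that $|\tilde c|\le1$ and, if $r>1$ (so that $s>2$), the Lipschitz constant of $\tilde c$ is at most $1/(4\ell\sqrt d)$. All constants below are independent of $h$ and $\tilde c$.

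\emph{Step 1: Expansion of $h$.}
For $j\ge0$, divide the cube into $2^{jd}$ congruent half-open subcubes. By running through rows, layers, and so on in alternating directions, we number them so that consecutive subcubes have a common face. On each subcube, let $h_j(\cdot,y)$ be the Taylor polynomial of $h(\cdot,y)$ of degree $\up s-1$ at the lowest corner, and put $h_{-1}=0$. Then $|h-h_j|\le C2^{-js}$. Thus, on each subcube of generation $j$, the difference $h_j-h_{j-1}$ is a polynomial in $x$ that is bounded by $C2^{-js}$. We expand it into monomials of the affine coordinates that map the subcube onto $[0,1)^d$. By equivalence of norms, the coefficients are bounded by $C_02^{-js}$.

We enumerate the pairs consisting of a generation $j$ and a monomial by $m=1,2,\dots$, in the order of increasing $j$, and write $\rho_m=2^{-j}$ and $N_m=\rho_m^{-d}$. The numbers $\rho_m$ are non-increasing and decay geometrically in $m$. Let $Q_{m,k}$, $k=1,\dots,N_m$, be the subcubes of this generation, $x_{m,k}$ their lowest corners, and $k_m(x)$ the index of the subcube that contains $x$. Then
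\begin{equation}\label{eq:expansion}
h(x,y)=\sum_{m=1}^\infty u_m(x)\,v_{m,k_m(x)}(y),\qquad0\le u_m\le1,\quad|v_{m,k}|\le C_0\rho_m^s,
\end{equation}
where the piecewise monomials $u_m$ do not depend on $h$ and the $v_{m,k}$ are continuous.

\emph{Step 2: Encoding on the real line.}
We construct points $a_{m,k}\ge10$, weights $p_{m,k}>0$, and a function $w\ge0$ on $\R$, all independent of $h$ and $\tilde c$, as well as smooth functions $g_y$ on $\R$, depending measurably on $y$, such that
\begin{enumerate}
\item[(a)] $\sum_m\max_k\,p_{m,k}(1+a_{m,k})^r<\infty$;
\item[(b)] $w$ is bounded, integrable, and constant on each $[a_{m,k}-1,a_{m,k}+1]$;
\item[(c)] $w$ and $g_y$ vanish on $(-\infty,10)$, and $|g_y''|\le w$;
\item[(d)] $p_{m,k}\,g_y\big(a_{m,k}-\tilde c(x,y)\big)=v_{m,k}(y)$ for all $x\in Q_{m,k}$.
\end{enumerate}
Fix $\chi\in C_c^\infty(-\frac13,\frac13)$ with $\chi=1$ on $[-\frac14,\frac14]$, and let $\eta>0$ be small.

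If $r=1$, let the $a_{m,k}$ be distinct powers of two, all at least $16$. Set $p_{m,k}\coloneqq\rho_m^\eta/a_{m,k}$ and
\[
g_y(t)\coloneqq\sum_{m,k}\frac{v_{m,k}(y)}{p_{m,k}}\,\chi\Big(\frac t{a_{m,k}}-1\Big),\qquad
w(t)\coloneqq C_0\sum_{m,k}\frac{\rho_m^{s-\eta}}{a_{m,k}}\,\Big|\chi''\Big(\frac t{a_{m,k}}-1\Big)\Big|.
\]
The terms are supported in the disjoint intervals $(\frac23a_{m,k},\frac43a_{m,k})$, and $\chi(t/a_{m,k}-1)=1$ for $|t-a_{m,k}|\le4$. Moreover,
\[
\int_\R w\dd t\le C\sum_m N_m\rho_m^{s-\eta}=C\sum_m\rho_m^{s-d-\eta},
\]
which is finite for small $\eta$ because $s>d$. This gives (a)--(d).

If $r>1$, put $D_m\coloneqq\rho_m$ and $L_m\coloneqq N_mD_m$, so that $L_m\ge1$ is non-decreasing. Define
\begin{gather*}
z_1\coloneqq10,\qquad z_{m+1}\coloneqq z_m+L_m+4,\qquad a_{m,k}\coloneqq z_m+2+kD_m,\\
p_{m,k}\coloneqq p_m\coloneqq\rho_m^\eta L_m^{-r},\qquad t_{m,k}(y)\coloneqq a_{m,k}-\tilde c(x_{m,k},y),
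\end{gather*}
and
\[
g_y(t)\coloneqq\sum_{m,k}\frac{v_{m,k}(y)}{p_m}\,\chi\Big(\frac{t-t_{m,k}(y)}{D_m}\Big),\qquad
w\coloneqq C_0\|\chi''\|_\infty\sum_m\frac{\rho_m^s}{p_mD_m^2}\,\mathbf 1_{[z_m,z_{m+1})}.
\]
Since $z_{m+1}\le10+5mL_m$, the series in (a) is at most $C\sum_mm^r\rho_m^\eta<\infty$. We have $a_{m,k}\in[z_m+2,z_{m+1}-2]$, so the terms of $g_y$ with index $m$ are supported in $(z_m,z_{m+1})$. The Lipschitz bound on $\tilde c$ and the numbering of the subcubes give
\begin{equation}\label{eq:separation}
t_{m,k+1}(y)-t_{m,k}(y)\ge\tfrac34D_m,\qquad
|a_{m,k}-\tilde c(x,y)-t_{m,k}(y)|\le\tfrac14D_m\quad\text{for }x\in Q_{m,k}.
\end{equation}
By the first inequality, the supports of all terms are disjoint, which proves (c). The second one then proves (d). Finally,
\begin{equation}\label{eq:wmass}
\int_\R w\dd t\le C\sum_m\rho_m^{s-\eta}L_m^{1+r}D_m^{-2}.
\end{equation}
The terms of this series are $\rho_m^{s-\eta-\overline s_r}$, because $(1+r)(d-1)+2=\overline s_r$. So $w$ is integrable for small $\eta$. As it is constant on the intervals $[z_m,z_{m+1})$, whose length exceeds one, (b) follows.

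If $r>1$ and only $\tilde c=0$ is considered, then \eqref{eq:separation} holds for any choice of $D_m$. We take $D_m\coloneqq\rho_m^d$ instead. Then $L_m=1$, and the series in \eqref{eq:wmass} converges for $s>2d$ and small $\eta$.

\emph{Step 3: Normalization of the background.}
We redefine $w$ to be $1$ on $[3,9]$, which preserves (b) and the bound $|g_y''|\le w$. Let
\[
G(t)\coloneqq\int_\R(t-u)_+\,w(u)\dd u,\qquad V(a)\coloneqq\big(1,a,G(a),G'(a),w(a)\big)\in\R^5.
\]
Then $|V(a)|\le C(1+a)$ for $a\ge0$. Put $(\zeta_1,\dots,\zeta_5)=(0,1,5,6,7)$. We have $V(\zeta_1)=(1,0,0,0,0)$ and $V(\zeta_2)=(1,1,0,0,0)$. The last three components of the other $V(\zeta_i)$ are $(z^2/2,z,1)$ with $z=2,3,4$. Hence these five vectors form a basis of $\R^5$. By (a), the measures
\[
\omega_x\coloneqq\sum_mp_{m,k_m(x)}\,u_m(x)\,\delta_{a_{m,k_m(x)}}
\]
satisfy $\sup_xM_r(\omega_x)<\infty$. Thus $\int V\dd\omega_x=\sum_{i=1}^5\vartheta_i(x)V(\zeta_i)$ with measurable coefficients bounded in modulus by some constant $B$. We define
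\[
\nu_x\coloneqq\omega_x+\sum_{i=1}^5\big(B-\vartheta_i(x)\big)\,\delta_{\zeta_i}.
\]
This is a kernel of order $r$, and $\int V\dd\nu_x=B\sum_iV(\zeta_i)$ does not depend on $x$. In particular, (i) holds.

For every atom $a$ of $\nu_x$, the function $w$ is constant on $[a-1,a+1]$. Therefore $G(a-t)=G(a)-tG'(a)+\frac12t^2w(a)$ for $|t|\le1$. It follows that
\begin{equation}\label{eq:background}
\int_\R G(a-t)\dd\nu_x(a)=q(t)\quad\text{for }|t|\le1,
\end{equation}
with a polynomial $q$ of degree at most two that is independent of $x$, $h$, and $\tilde c$.

Now let $\sigma_y$ be the measure with the density $b\mapsto(w+g_y'')(-b)$. It is non-negative, is concentrated on $(-\infty,0]$, and has mass at most $2\|w\|_{L^1(\R)}$. We enlarge $K$ to exceed this number. As $g_y$ vanishes on $(-\infty,10)$, Taylor's formula gives $\int(t+b)_+\dd\sigma_y(b)=G(t)+g_y(t)$, and the atoms $\zeta_i$ do not contribute to $\int g_y(a-\tilde c(x,y))\dd\nu_x(a)$. By \eqref{eq:background}, (d), and \eqref{eq:expansion}, we conclude that
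\[
[\nu,\sigma]_{\tilde c}(x,y)=q\big(\tilde c(x,y)\big)+\int_\R g_y\big(a-\tilde c(x,y)\big)\dd\omega_x(a)=q\big(\tilde c(x,y)\big)+h(x,y).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $s>\overline s_r$ and $c\in C^s(\Omega)$. Then every strictly positive $\pi\in C^s(\Omega)$ belongs to $\WW_r$. For $c=0$, this holds for all $s>\underline s_r$.
\end{theorem}

\begin{proof}
By symmetry, we may assume that $d_1=d_*$. Choose $s'<s$ above the respective threshold, and let $\nu$, $q$, and $K$ be given by Lemma~\ref{lem:corrector} for the exponent $s'$. Fix $\tau>0$ so small that $f\coloneqq\gamma\pi-\tau q(0)$ is strictly positive on $\Omega$. With the help of a cut-off function, we extend $f$ to a non-negative, compactly supported $C^s$ function. Its convolutions with a product of two standard mollifiers converge to $f$ in $C^{s'}$, and the Riemann sums of each convolution integral converge together with all derivatives. Hence there are smooth $\phi_i,\psi_i\ge0$ with
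\begin{equation}\label{eq:tensor}
\Big\|f-\sum_{i=1}^n\phi_i\otimes\psi_i\Big\|_{C^{s'}(\Omega)}\le\frac\tau2.
\end{equation}
Let $\nu^\varepsilon,\sigma^\varepsilon$ be the associated kernels \eqref{eq:base}, and let $\theta\|c\|_\infty\le1$. If $m_0$ and $m_1$ denote the two constants in Lemma~\ref{lem:corrector}(i), then
\[
[\nu,\sigma^\varepsilon]_{\theta c}(x,y)=\sum_{j=1}^n\varepsilon^j\psi_j(y)\big(m_1+m_0(2j+1-\theta c(x,y))\big).
\]
This function tends to zero in $C^{s'}(\Omega)$ as $(\varepsilon,\theta)\to(0,0)$, while $q(\theta c)$ tends to $q(0)$. Together with \eqref{eq:triangular} and \eqref{eq:tensor}, this shows that
\[
h\coloneqq\tau^{-1}\big(\gamma\pi-[\nu^\varepsilon,\sigma^\varepsilon]_{\theta c}-[\nu,\sigma^\varepsilon]_{\theta c}\big)-q(\theta c)
\]
has norm at most one in $C^{s'}(\Omega)$ for all sufficiently small $\varepsilon$ and $\theta$. We fix such an $\varepsilon$ and then decrease $\theta$ until
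\[
\|\theta c\|_{C^{s'}(\Omega)}\le1/K,\qquad\|\nu^\varepsilon+\nu\|\le\theta^{-1/2},\qquad\|\sigma^\varepsilon\|+\tau K\le\theta^{-1/2}.
\]
Let $\sigma$ be the kernel from Lemma~\ref{lem:corrector}(ii) for $h$ and $\tilde c=\theta c$. Since $\nu^\varepsilon$ is concentrated on $(-\infty,-2]$ and $\sigma$ on $(-\infty,0]$, we have $[\nu^\varepsilon,\sigma]_{\theta c}=0$. Therefore
\[
[\nu^\varepsilon+\nu,\sigma^\varepsilon+\tau\sigma]_{\theta c}
=[\nu^\varepsilon,\sigma^\varepsilon]_{\theta c}+[\nu,\sigma^\varepsilon]_{\theta c}+\tau\big(q(\theta c)+h\big)=\gamma\pi.
\]
Both kernels on the left are of order $r$, so Lemma~\ref{lem:dilate} gives $\pi\in\WW_r$.
\end{proof}

\subsection{Obstruction for Rough Densities}

The converse rests on a count. On a grid of $N_1\times N_2$ points, the right-hand side of \eqref{eq:rep} is determined by only $N_1+N_2$ measures. The following lemma bounds the number of parameters needed for each of them. It is the source of the jump between $r=1$ and $r>1$.

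\begin{lemma}\label{lem:atoms}
Let $n\in\N$. To every finite non-negative measure $\nu$ on $\R$ with $M_r(\nu)<\infty$, one can assign a non-negative measure $\nu'$ supported on at most $6n$ points, in such a way that any two such measures $\nu,\sigma$ satisfy
\[
\Big|\iint(a+b-t)_+\dd(\nu\otimes\sigma-\nu'\otimes\sigma')(a,b)\Big|\le C\,(1+|t|)^rM_r(\nu)M_r(\sigma)\,n^{-\up r}
\]
for all $t\in\R$. The constant $C$ depends only on $r$.
\end{lemma}

\begin{proof}
By taking quantiles, we find a non-empty set $Z$ of at most $3n$ points such that every component $I$ of $\R\setminus Z$ satisfies
\[
\int_I(1+a_+)^r\dd\nu(a)\le\frac{M_r(\nu)}n\qquad\text{and, if $r>1$,}\qquad\int_I\frac{\mathrm du}{(1+|u|)^r}\le\frac1{(r-1)n}.
\]
To obtain $\nu'$, we keep the mass on $Z$, discard the mass on the leftmost component, and move the mass on each other component to its barycenter. Jensen's inequality gives $M_r(\nu')\le M_r(\nu)$.

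Fix $z\in\R$. The function $a\mapsto(a-z)_+$ is affine on each component that does not contain $z$, and it vanishes on the leftmost component unless this one contains $z$. Hence only a component $I\ni z$ can contribute to $\int(a-z)_+\dd(\nu-\nu')$. By Jensen's inequality, its contribution lies between $0$ and $\int_I(a-z)_+\dd\nu$. Let $a\in I$ with $a>z$. For $r=1$, we use $a-z\le(1+a_+)(1+z_-)$. For $r>1$, we note that $1+|u|\le(1+a_+)(1+z_-)$ for all $u\in[z,a]$, whence
\[
a-z\le\frac{(1+a_+)^r(1+z_-)^r}{(r-1)n}.
\]
In both cases, integration over $I$ yields
\[
\Big|\int_\R(a-z)_+\dd(\nu-\nu')(a)\Big|\le C\,M_r(\nu)\,(1+z_-)^r\,n^{-\up r}.
\]
We insert $z=t-b$, use $1+(t-b)_-\le(1+|t|)(1+b_+)$, and integrate with respect to $\sigma$. This bounds the effect of replacing $\nu$ by $\nu'$. The subsequent replacement of $\sigma$ by $\sigma'$ is estimated in the same way.
\end{proof}

\begin{theorem}\label{thm:rough}
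Let $0<s<\underline s_r$. For every $c\in C(\Omega)$, the set $\WW_r\cap C^s(\Omega)$ is meager in $C^s(\Omega)$.
\end{theorem}

\begin{proof}
For $\Lambda\in\N$, let $W_\Lambda$ be the set of all $\pi\in C^s(\Omega)$ that satisfy \eqref{eq:rep} with
\[
\int_{\Omega_1}M_r(\nu_x)\dd\lambda_1+\int_{\Omega_2}M_r(\sigma_y)\dd\lambda_2\le\Lambda.
\]
By Theorem~\ref{thm:char}, it suffices to show that each $W_\Lambda$ is nowhere dense. Suppose that its closure contains a ball around some $\pi_0$. Below, $R$ is a large integer, and constants do not depend on $R$.

Fix a cube in each $\Omega_i$ and divide it into $N_i=R^{d_i}$ congruent subcubes. Let $A_k\subset\Omega_1$, $k\le N_1$, and $B_l\subset\Omega_2$, $l\le N_2$, be the cubes concentric with these and of half their side length. By rescaling one bump function, we obtain functions $\chi_{kl}$ with disjoint supports such that $\chi_{kl}=1$ on $A_k\times B_l$ and
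\[
\Big\|\sum_{k,l}\xi_{kl}\chi_{kl}\Big\|_{C^s(\Omega)}\le CR^s\quad\text{for all }\xi\in\{0,1\}^{N_1\times N_2}.
\]
Let $\eta$ be a sufficiently small constant multiple of $R^{-s}$. Then all functions $\pi_0+\eta\sum\xi_{kl}\chi_{kl}$ lie in the ball. So for each $\xi$ there is $\pi^\xi\in W_\Lambda$, with kernels $\nu^\xi$ and $\sigma^\xi$, such that
\begin{equation}\label{eq:pattern}
|\pi^\xi-\pi_0-\eta\,\xi_{kl}|<\eta/4\quad\text{on }A_k\times B_l\text{ for all }k,l.
\end{equation}

We next select one grid that serves many $\xi$ at once. Draw $x_k\in A_k$ and $y_l\in B_l$ independently and uniformly. Almost surely, $\gamma\pi^\xi=[\nu^\xi,\sigma^\xi]_c$ holds at all points $(x_k,y_l)$ for all $\xi$. The numbers $N_1|A_k|$ and $N_2|B_l|$ do not depend on $R$. By Markov's inequality, there is thus a constant $\Lambda'$ such that, for each $\xi$,
\begin{equation}\label{eq:average}
\frac1{N_1}\sum_kM_r(\nu^\xi_{x_k})+\frac1{N_2}\sum_lM_r(\sigma^\xi_{y_l})\le\Lambda'
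\end{equation}
holds with probability at least $\frac12$. We can therefore fix the points so that all the identities hold and \eqref{eq:average} is true for a set $\Xi$ of at least $2^{N_1N_2-1}$ matrices $\xi$.

Let $\xi\in\Xi$. There are sets $I$ and $J$, containing at least half of the indices $k$ and $l$, respectively, on which the moments in \eqref{eq:average} are at most $2\Lambda'$. We apply Lemma~\ref{lem:atoms} to the corresponding measures. Its error is less than $\gamma\eta/4$ for all $|t|\le\|c\|_\infty$ with an integer
\[
n\le CR^{s/\up r}
\]
that does not depend on $\xi$. In view of \eqref{eq:pattern}, we obtain real numbers $p_{ki},a_{ki},q_{lj},b_{lj}$ such that, for $(k,l)\in I\times J$, we have $\xi_{kl}=1$ if and only if
\begin{equation}\label{eq:test}
\sum_{i,j=1}^{6n}p_{ki}\,q_{lj}\,\big(a_{ki}+b_{lj}-c(x_k,y_l)\big)_+>\gamma\big(\pi_0(x_k,y_l)+\eta/2\big).
\end{equation}
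We set the parameters with $k\notin I$ or $l\notin J$ to zero.

Now let all $P=12n(N_1+N_2)$ parameters range over $\R$, and consider the $N_1\times N_2$ matrix of truth values of \eqref{eq:test}. By \eqref{eq:warren}, there are at most $(144e\,n^2N_1N_2)^P$ possibilities for which of the $36n^2N_1N_2$ affine functions $a_{ki}+b_{lj}-c(x_k,y_l)$ are positive. For each possibility, the left-hand sides of \eqref{eq:test} agree with fixed polynomials of degree at most three, and these yield at most $(12eN_1N_2)^P$ matrices. Altogether, at most $\exp(CP\log R)$ matrices occur.

Every $\xi\in\Xi$ is determined by $I$, $J$, one of these matrices, and at most $\frac34N_1N_2$ entries outside $I\times J$. Hence
\[
2^{N_1N_2-1}\le2^{N_1+N_2}\,\exp(CP\log R)\,2^{3N_1N_2/4}.
\]
Taking logarithms and dividing by $N_1+N_2$, we arrive at
\[
\tfrac12R^{d_*}\le\frac{N_1N_2}{N_1+N_2}\le Cn\log R\le CR^{s/\up r}\log R.
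\]
Since $s<\up r\,d_*$, this fails for large $R$.
\end{proof}

The strictly positive functions form a non-empty open subset of $C^s(\Omega)$. Moreover, $\overline s_r\to2d_*$ as $r\searrow1$, and $\bigcup_{r>1}\WW_r=\bigcup_{n\in\N}\WW_{1+1/n}$. The two theorems thus combine to the following statement.

\begin{corollary}\label{cor:sharp}
Let $c$ be the restriction of a smooth function, and let $\WW$ and $s_*$ be as in one of the following cases:
\begin{enumerate}
\item[(i)] $\WW=\WW_1$ and $s_*=d_*$;
\item[(ii)] $\WW=\bigcup_{r>1}\WW_r$ and $s_*=2d_*$;
\item[(iii)] $\WW=\WW_r$ for some $r\in(1,2]$ and $s_*=2d_*$, provided that $d_*=1$ or $c=0$.
\end{enumerate}
If $s>s_*$, then every strictly positive function in $C^s(\Omega)$ belongs to $\WW$. If $s<s_*$, then a generic strictly positive function in $C^s(\Omega)$ does not.
\end{corollary}

\begin{remark}
We make no claim for $s=s_*$. For $d_*\ge2$ and a general smooth cost, we also do not know the threshold for a prescribed $r>1$. For $r=2$, it lies in $[2d_*,3d_*-1]$. The gap comes from \eqref{eq:separation}: our construction has to space the points $a_{m,k}$ according to the variation of the cost over a subcube.
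\end{remark}

\section{Consequences for the Regularized Bilevel Problem}\label{sec:bilevel}

We recall the problem studied in \cite{HM22}. For $\delta>0$, let $\varphi_i^\delta$ be a standard mollifier of radius $\delta$ on $\R^{d_i}$, let $\Omega_i^\delta$ be the closed $\delta$-neighborhood of $\Omega_i$, and put $\Omega_\delta=\Omega_1^\delta\times\Omega_2^\delta$. The smoothed marginals are
\[
\TT_i^\delta\mu_i\coloneqq\varphi_i^\delta*\mu_i+\delta/|\Omega_i^\delta|\quad\text{on }\Omega_i^\delta.
\]
Let $\EE_\delta$ denote extension by zero to $\Omega_\delta$ and $\EE_\delta^*$ restriction to $\Omega$. Given $c\in W^{1,p}(\Omega)$ with $p>d_1+d_2$, a marginal $\marg\in\Prob(\Omega_2)$, and an objective $\JJ$, the problem is
\begin{equation}\tag{BK$_\gamma^\delta$}\label{eq:BK}
\left\{\quad
\begin{aligned}
\inf\quad&\JJ(\pi,\mu_1)+\tfrac1{p\gamma}\|\tilde c-c\|_{W^{1,p}(\Omega)}^p\\
\text{s.t.}\quad&\mu_1\in\Prob(\Omega_1),\quad\tilde c\in W^{1,p}(\Omega),\quad
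\pi=\EE_\delta^*\,\Sol\big(\EE_\delta\tilde c,\TT_1^\delta\mu_1,\TT_2^\delta\marg\big),
\end{aligned}\right.
\end{equation}
where the lower-level problem is posed on $\Omega_\delta$. We only need feasible points with $\tilde c=c$, for which the penalty vanishes, and we write
\[
\pi^\delta(\mu_1,\mu_2)\coloneqq\EE_\delta^*\,\Sol\big(\EE_\delta c,\TT_1^\delta\mu_1,\TT_2^\delta\mu_2\big).
\]

\begin{lemma}\label{lem:smoothing}\

\emph{(i)} For fixed $\delta>0$ and $\mu_1\in\Prob(\Omega_1)$, the map $\pi^\delta(\mu_1,\cdot)\colon\Prob(\Omega_2)\to L^2(\Omega)$ is continuous.

\emph{(ii)} If $\pi\in\RR$ is a probability density with marginals $\mu_1$ and $\mu_2$, then $\pi^\delta(\mu_1,\mu_2)\to\pi$ in $L^2(\Omega)$ as $\delta\searrow0$.
\end{lemma}

\begin{proof}
Ad (i): The map $\TT_2^\delta$ is continuous from $\Prob(\Omega_2)$ to $L^2(\Omega_2^\delta)$. By \cite[Proposition~4.6]{HM22}, for a bounded cost the solution operator is $L^2$-continuous on marginals with a fixed mass and a common positive lower bound. The smoothed marginals are of this kind.

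Ad (ii): The functions $(\varphi_1^\delta\otimes\varphi_2^\delta)*\pi+\delta|\Omega_\delta|^{-1}\mathbf 1_{\Omega_\delta}$ have the marginals $\TT_i^\delta\mu_i$ and converge to $\pi$ in $L^2$. Hence Lemma~\ref{lem:basic}(ii) applies.
\end{proof}

Theorem~\ref{thm:dense} lets both marginals oscillate, whereas $\marg$ is given. A Baire argument shows that the mollifications of a generic measure supply all the oscillations that are needed.

\begin{theorem}\label{thm:bilevel}
There is a dense $G_\delta$-set $\mathcal G\subset\Prob(\Omega_2)$ such that every $\marg\in\mathcal G$ has the following property. For all $\mu_1\in\Prob(\Omega_1)$ and all $\pi\in\Pi(\mu_1,\marg)$, there are $\delta_n\to0$ and $\mu_1^n\in\Prob(\Omega_1)$ with
\[
\big(\pi^{\delta_n}(\mu_1^n,\marg),\mu_1^n\big)\weak^*(\pi,\mu_1).
\]
In particular, for every sequentially weakly-$*$ continuous objective $\JJ$,
\[
\liminf_{\delta\searrow0}\ \inf\eqref{eq:BK}\le\inf\big\{\JJ(\pi,\mu_1)\colon\mu_1\in\Prob(\Omega_1),\ \pi\in\Pi(\mu_1,\marg)\big\}.
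\]
\end{theorem}

\begin{proof}
Let $\{U_j\}_{j\in\N}$ be a base of the topology of $\Meas(\Omega)\times\Prob(\Omega_1)$. Denote by $O_{j,n}$ the set of all $\mu_2\in\Prob(\Omega_2)$ for which there are $\delta\in(0,1/n)$ and $\tilde\mu_1\in\Prob(\Omega_1)$ with $(\pi^\delta(\tilde\mu_1,\mu_2),\tilde\mu_1)\in U_j$. By Lemma~\ref{lem:smoothing}(i), this set is open, so its boundary is closed and nowhere dense. As $\Prob(\Omega_2)$ is compact and metrizable,
\[
\mathcal G\coloneqq\Prob(\Omega_2)\setminus\bigcup_{j,n}\partial O_{j,n}
\]
is a dense $G_\delta$-set.

Let $\marg\in\mathcal G$ and $\pi\in\Pi(\mu_1,\marg)$. Take any $n$ and any $j$ with $(\pi,\mu_1)\in U_j$. Theorem~\ref{thm:dense}(ii) provides probability densities $\pi_k\in\RR$ with $\pi_k\weak^*\pi$. Their marginals satisfy $\mu_1^k\weak^*\mu_1$ and $\mu_2^k\weak^*\marg$. For large $k$, we have $(\pi_k,\mu_1^k)\in U_j$, and then $\mu_2^k\in O_{j,n}$ by Lemma~\ref{lem:smoothing}(ii). Thus $\marg$ lies in the closure of $O_{j,n}$. It does not lie on the boundary, so $\marg\in O_{j,n}$. Letting $U_j$ shrink to $(\pi,\mu_1)$ as $n\to\infty$ proves the first assertion. The second follows by inserting these feasible points into the objective.
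\end{proof}

The infimum on the right involves neither $c$ nor any optimality of $\pi$, however small $\gamma$ is. This is compatible with the convergence analysis in \cite{HMM22}, which assumes $\gamma/\delta^{d_1+d_2}\to0$, while $\gamma$ is fixed here. The theorem is a statement about generic measures and does not cover a prescribed marginal, such as one with a bounded density.

\end{document}
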